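# Resilient Finite-Time Consensus on Undirected Graphs without Robustness: Sliding Modes with Dry Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memoryless resilient consensus protocols require a robust communication graph, which is far more than the connectivity needed by algorithms that store and relay messages. We show that on undirected graphs a discontinuous controller can avoid this requirement. Each agent adds up the signs of its relative measurements and passes the sum through a dead zone. For all measurable adversarial signals, the closed loop has a unique solution in the equivalent-control sense. We give cut conditions that are necessary and sufficient for exact finite-time consensus with no violation of the safety interval. On every undirected graph, with the dead zone set from the network size and the fault budget, the controller tolerates two thirds as many corrupted links (rounded down) as the best deterministic algorithm with unlimited memory and knowledge of the graph. A similar comparison holds when some agents may be sacrificed. For fixed $F\ge2$, it tolerates $F$ Byzantine agents on almost all large $(2F+1)$-regular graphs, and this degree is optimal. A Lipschitz approximation meets the guarantees up to an explicit error that is uniform in time.

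## I. Introduction

In the resilient consensus problem, agents must agree on a value within the range of their initial states while some of their neighbors lie. The standard local solutions are the Mean-Subsequence-Reduced (MSR) algorithms, in which each agent discards the most extreme values it receives [1], [2], [3]. They need no memory, identifiers or knowledge of the network. In exchange they need *robustness*: roughly, across every partition of the network, some single agent must have more neighbors on the other side than the adversary can control.

This is a severe requirement. Cubes and large toroidal grids are not even 2-robust, and deciding robustness is coNP-complete [4]. General algorithms need much less. Against $F$ Byzantine agents, they need only connectivity $2F+1$ and $3F+1$ agents [5], [6]. On suitable bounded-degree expanders they survive a linear number of faults, if proportionally many agents may be sacrificed [7], [8]. These algorithms, and the multi-hop MSR algorithms that approach them [9], rely on routing messages through a known topology.

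Usevitch and Panagou [10] treated resilient consensus as a problem about discontinuous systems. They introduced *Finite-Time Resilient Consensus* (FTRC), asked under which conditions it can be achieved, and proposed a sign controller for $(2F+1)$-robust digraphs. In their work discontinuity improves the convergence time, while the graph condition remains that of MSR algorithms. We ask whether discontinuity can also improve resilience.

The closest earlier work couples agents through one sign function per link [11], [12]. Franceschelli, Giua and Pisano [13] combine this coupling with a term that anchors each agent to its stored initial value. They prove resilience on graphs having a trusted set of agents. Ben-Ameur, Bianchi and Jakubowicz [14] use the related total-variation penalty to limit the influence of stubborn agents. We borrow the coupling, and the technique of summing it over a cluster, from this literature. We replace the anchor by a dead zone, a device previously used against bounded measurement errors [15]. The dead zone acts as dry friction, and agents that share a state pool both their evidence and their friction.

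Our contributions, all for undirected graphs, are the following.

- We give a memoryless, time-invariant controller that is the same for all agents. We prove that its equivalent-control solutions exist and are unique, and we characterize exactly when they achieve FTRC.
- We show that on every graph it tolerates two thirds as many corrupted links as any deterministic algorithm. If that algorithm sacrifices $k<n/6$ of the $n$ agents, ours sacrifices at most $2k$, and the factor becomes $\frac23(1-6k/n)$.
- We show that it attains the optimal degree $2F+1$ on random regular graphs, for fixed $F\ge2$. It also tolerates all $F$-local adversaries up to a small linear size on certain graphs that are not 2-robust.

Exactness is a property of the ideal sliding mode, and we bound the error of a continuous implementation. Our conditions do not subsume those of [10], which cover digraphs and are weaker on complete graphs.

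Section II formulates the problem, Section III states the results, Section IV gives examples, and Section V concludes. Proofs of the main results are in the Appendix.

## II. Notation and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n\ge2$ agents and maximum degree $\Delta$. The neighbors of $i$ form the set $\mathcal V_i$. The number of links with exactly one end in $S$ is $\delta(S)$. The graph has *expansion* $h>0$ if $\delta(S)\ge h|S|$ whenever $|S|\le n/2$. For an integer $0\le k<n/3$, let

$$\lambda_k=\min\{\delta(S): k<|S|<n-k\}.$$

Thus $\lambda_0$ is the edge connectivity. A graph is *$r$-robust* if, among any two disjoint nonempty sets of agents, one contains an agent with at least $r$ neighbors outside that set [1].

Let $\operatorname{Sign}(r)=\{\operatorname{sign}r\}$ for $r\neq0$ and $\operatorname{Sign}(0)=[-1,1]$. For a *friction* $\varphi\ge0$, put

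$$\operatorname{dz}(r)=\operatorname{sign}(r)\max\{|r|-\varphi,0\},\qquad \operatorname{sat}(r)=\operatorname{sign}(r)\min\{|r|,1\}.$$

Both functions are odd, nondecreasing and 1-Lipschitz.

### A. Problem Formulation

A set $\mathcal A$ of agents is *misbehaving* (Byzantine). The *normal* agents $\mathcal N=\mathcal V\setminus\mathcal A$, of which there are at least two, have scalar dynamics $\dot x_i=u_i$. The set $\mathcal A$ is *$F$-local* if every normal agent has at most $F$ neighbors in it.

In addition, a set $\mathcal B$ of links between normal agents may be *corrupted*. The other links between normal agents are *intact*. No agent knows $\mathcal A$ or $\mathcal B$.

Agent $i$ receives a signal $x_j^i(t)$ from each neighbor $j$. Over an intact link, $x^i_j=x_j$. Every other input of $i$ is called corrupted and is an arbitrary Lebesgue measurable function of time. Different corrupted inputs need not be related, and no continuity or dwell time is assumed.

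> **Algorithm 1: Friction protocol** (gain $\alpha>0$, friction $\varphi\ge0$)
>
> At each time, normal agent $i$ applies
> $$u_i=\alpha\operatorname{dz}\Big(\sum_{j\in\mathcal V_i}\operatorname{sign}(x_j^i-x_i)\Big).\tag{1}$$

Only comparisons are used. Agents may therefore transmit $g(x_i)$ for a common strictly increasing $g$, as in [10].

**Definition 1.** A *solution* is a locally Lipschitz map $x:[0,\infty)\to\mathbb R^{\mathcal N}$ such that, for almost every $t$,

$$\dot x_i=\alpha\operatorname{dz}(f_i),\qquad f_i=\sum_{j\in\mathcal V_i}\sigma_{ij},\qquad \sigma_{ij}\in\operatorname{Sign}(x^i_j-x_i),\tag{2}$$

for some numbers $\sigma_{ij}$ that satisfy $\sigma_{ij}=-\sigma_{ji}$ on intact links.

This is the equivalent-control definition [16], with one relay value for each switching function. We call $f_i$ the *force* on agent $i$. Filippov's construction would convexify after applying the dead zone. That gives a different inclusion, about which we make no claim.

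**Definition 2** (after [10]). A set $P\subseteq\mathcal N$ *achieves FTRC* if both of the following hold:

1. For all $i\in P$ and $t\ge0$, $x_i(t)\in[\min_{j\in P}x_j(0),\max_{j\in P}x_j(0)]$.
2. The spread $V_P=\max_{j\in P}x_j-\min_{j\in P}x_j$ is zero for all $t\ge T$, where $T<\infty$ does not depend on the adversarial signals.

We write $V=V_{\mathcal N}$.

**Problem 1.** Determine when Algorithm 1 achieves FTRC, and compare its resilience with that of unrestricted algorithms.

### B. Why Sliding Modes Are Needed

Call a protocol *agentwise* if only states are transmitted and the admissibility of each normal agent's trajectory depends only on that trajectory and the signals the agent receives. This covers continuous feedback, sampled-data control and controllers with private memory. The necessity argument of [1], [2] applies to all of them.

**Proposition 1.** Suppose that an agentwise protocol has solutions for constant adversarial signals, and that all its solutions satisfy condition 1 of Definition 2 for $P=\mathcal N$ whenever $|\mathcal A|\le F$ and $\mathcal B=\emptyset$. Suppose $\mathcal V$ splits into two nonempty parts so that each agent has at most $F$ neighbors in the other part. Then some fault-free solution stays at $0$ on one part and at $1$ on the other.

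*Proof.* Take an agent $i$ in the first part. Let its neighbors in the second part misbehave by sending $1$, and start all normal agents at $0$. Condition 1 forces every normal state to remain $0$. So $x_i\equiv0$ is admissible for exactly the signals that $i$ receives in the claimed solution. The second part is symmetric. ∎

Definition 1 is not agentwise, because the two ends of an intact link share one relay value. Theorem 1 below shows that this sharing needs no extra communication. It emerges as $\varepsilon\to0$ from the ordinary *boundary-layer controller*

$$\dot x_i^\varepsilon=\alpha\operatorname{dz}\Big(\sum_{j\in\mathcal V_i}\operatorname{sat}\big((x_j^i-x_i^\varepsilon)/\varepsilon\big)\Big),\tag{3}$$

in which $x^i_j=x_j^\varepsilon$ on intact links.

### C. Review of Random Regular Graphs

The following facts are used only in Theorem 5.

**Proposition 2** ([17], [18], [19]). For each $d\ge3$ there are $h\in(0,1]$ and $\beta\in(0,\frac12]$ such that, for every fixed $K$, a uniformly random $d$-regular graph has the following properties with probability tending to one as $n\to\infty$:

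- It has expansion $h$.
- No set of at most $K$ vertices spans more edges than it has vertices.
- $\delta(S)\ge(d-\frac52)|S|$ whenever $|S|\le\beta n$.

## III. Main Results

We first show that the closed loop is well posed.

**Theorem 1.** For every initial state and all measurable corrupted inputs, (2) has exactly one solution. As $\varepsilon\to0$, the solutions of (3) with the same data converge to it uniformly on bounded time intervals.

*Proof.* See Appendix A.

The next lemma says that a cluster of extreme agents moves as one body, driven by its average force. Intact links inside the cluster cancel from this average.

**Lemma 1.** Fix a nonempty $U\subseteq\mathcal N$, and let $Q(t)$ be the set of agents in $U$ attaining $\max_{i\in U}x_i(t)$. For almost every $t$,

$$\frac{d}{dt}\max_{i\in U}x_i=\alpha\operatorname{dz}\Big(\frac1{|Q|}\sum_{i\in Q}f_i\Big).$$

The same holds with the minimum in place of the maximum.

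*Proof.* See Appendix B.

For $S\subseteq\mathcal N$, let $a(S)$ be the total number of corrupted inputs of agents in $S$. Let $c(S)$ be the number of intact links between $S$ and $\mathcal N\setminus S$. For nonempty $S$, define

$$\mu(S)=\frac{c(S)-a(S)}{|S|}.$$

Also define

$$\gamma=\min_{S,S'}\max\{\mu(S),\mu(S')\}-\varphi,$$

where $S,S'$ range over disjoint nonempty subsets of $\mathcal N$.

**Theorem 2.** Fix $\mathcal A$ and $\mathcal B$. Under Algorithm 1, the normal agents achieve FTRC for all initial states and all corrupted inputs if and only if

- **(C1)** $\mu(S)\ge-\varphi$ for every nonempty $S\subseteq\mathcal N$, and
- **(C2)** $\gamma>0$.

In that case consensus is reached by time $V(0)/(\alpha\gamma)$, and the common value is constant afterwards.

*Proof.* See Appendix C.

Condition (C1) says that the adversary cannot drag any cluster outward. Condition (C2) says that it cannot hold two clusters apart. Both count links across an entire cut, whereas robustness counts them at a single agent.

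We next bound only the number of corrupted links, and allow some agents to be lost, as in almost-everywhere agreement [7]. We say that Algorithm 1 *tolerates $L$ links with loss $k$* if, for $\mathcal A=\emptyset$ and every $\mathcal B$ with $|\mathcal B|\le L$, some set $P$ of at least $n-k$ agents achieves FTRC for all initial states and corrupted inputs. The following lemma finds $P$ by removing a poorly connected set, in the spirit of Upfal's pruning of expanders [8].

**Lemma 2.** Let $n>3k$ and $\theta>\varphi$. Suppose that every $W\subseteq\mathcal V$ satisfies

$$\delta(W)\ge2L+\theta|W|\qquad\text{if }k<|W|\le\tfrac{n+k}2,\tag{4}$$

$$\delta(W)+\varphi(|W|-k)\ge2L+\theta k\qquad\text{if }|W|>\tfrac{n+k}2.\tag{5}$$

Then Algorithm 1 tolerates $L$ links with loss $k$, with settling time at most $V_P(0)/(\alpha(\theta-\varphi))$. The set $P$ contains no agent whose links are all corrupted.

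*Proof.* See Appendix D.

The last assertion lets us treat misbehaving agents too. We regard all their links as corrupted, and they are then among the $k$ lost agents.

**Theorem 3.** Let $n>3k$. There is a friction $\varphi$, depending only on $n$, $L$ and $k$, with which Algorithm 1 tolerates $L$ links with loss $k$ on every $n$-agent graph satisfying

$$\lambda_k>\frac{3n-5k}{n-3k}\,L.\tag{6}$$

For $k=0$, the condition is $\lambda_0>3L$, the friction is $2L/n$, and the settling time is at most $nV(0)/(2\alpha(\lambda_0-3L))$.

*Proof.* See Appendix E.

We compare this with an arbitrary deterministic algorithm, which may use identifiers, unlimited memory, arbitrary messages and full knowledge of $\mathcal G$. We assume only the usual locality property [6]:

- If two copies of each agent's controller are wired along a double cover of $\mathcal G$, an execution exists.
- Keeping one copy of each agent gives an execution on $\mathcal G$, in which a link is corrupted when its two retained ends were not wired together.

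Synchronous message-passing algorithms and Lipschitz continuous-time controllers have this property.

Such an algorithm is *$(L^*,k)$-resilient* if, in every execution with at most $L^*$ corrupted links, some $n-k$ agents converge to a common value in the range of all the initial states. This asks for less than FTRC.

**Theorem 4.** Let $n>6k$, and suppose that some deterministic algorithm is $(L^*,k)$-resilient on $\mathcal G$. For every integer $L$ with

$$0\le L\le\frac23\Big(1-\frac{6k}n\Big)L^*,$$

Algorithm 1 tolerates $L$ links with loss $2k$, using a friction that depends only on $n$, $L$ and $k$.

*Proof.* See Appendix F.

On expanders, the friction can be chosen without knowing the number of faults, and the settling time does not depend on $n$.

**Corollary 1.** Let $\mathcal G$ have expansion $h$, and set $\varphi=h/8$. For every $L\le hn/96$, Algorithm 1 tolerates $L$ links with loss $\lfloor8L/h\rfloor$, in time at most $8V_P(0)/(\alpha h)$. In particular, against any $q\le hn/(96\Delta)$ misbehaving agents, all but at most $8\Delta q/h$ agents achieve FTRC.

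*Proof.* See Appendix G.

We now return to the setting of [10], in which agents misbehave and every normal agent must be protected.

**Theorem 5.** Let $\mathcal B=\emptyset$ and $\varphi=h/4$. In each of the following cases, all normal agents achieve FTRC by time $4V(0)/(\alpha h)$.

**(a)** $F\ge2$ is fixed, $\mathcal G$ is a random $(2F+1)$-regular graph, $h$ is given by Proposition 2, and $|\mathcal A|\le F$. With probability tending to one, the conclusion holds for all such $\mathcal A$ simultaneously.

**(b)** $\mathcal G$ has expansion $h\le1$, and for some $\beta\le\frac12$ it satisfies $\delta(S)\ge(2F+\frac12)|S|$ whenever $|S|\le\beta n$. The set $\mathcal A$ is $F$-local, and $|\mathcal A|\le h\beta n/(4\Delta)$.

For fixed $d\ge2F+3$, random $d$-regular graphs meet the graph hypotheses of (b) with probability tending to one, with $h,\beta>0$ independent of $n$. So do two copies of such a graph joined by a perfect matching.

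*Proof.* See Appendix H.

The degree in (a) is optimal, since Byzantine agreement requires connectivity $2F+1$ [5], [6]. By contrast, a $(2F+1)$-robust $d$-regular graph must have $d\ge4F$. Indeed, by Stiebitz's theorem [20], every $d$-regular graph splits into two nonempty parts that each induce minimum degree at least $\lfloor(d-1)/2\rfloor$.

The matched graphs of Theorem 5 give a larger separation. They are not 2-robust, and by Proposition 1 no agentwise protocol achieves FTRC on them against even one misbehaving agent. Algorithm 1 tolerates every $F$-local set up to a size linear in $n$.

Our last theorem bounds the cost of a continuous implementation over an infinite horizon.

**Theorem 6.** Assume (C1) and (C2). Under (3), every normal state remains within $n\varepsilon$ of the initial range of the normal states for all time. Moreover,

$$V(t)\le 20\,n\varepsilon\Delta/\gamma\qquad\text{for all }t\ge 2V(0)/(\alpha\gamma).$$

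*Proof.* See Appendix I.

## IV. Examples

**The cube.** The three-dimensional cube is 3-connected. Two opposite faces show that it is not 2-robust and that Proposition 1 applies with $F=1$.

Let $\mathcal A=\{v\}$. Then $c(S)-a(S)=\delta(S\cup\{v\})-3$. For $|S|=1,\dots,7$, the least values of $\mu(S)$ are

$$1,\quad 1,\quad \tfrac13,\quad \tfrac12,\quad \tfrac15,\quad 0,\quad -\tfrac37.$$

A three-element set has $\mu(S)<1$ only if $S\cup\{v\}$ is a face, and any two such sets intersect. Hence one of any two disjoint nonempty sets has $\mu\ge\frac12$.

With $\varphi=3/7$, Theorem 2 gives FTRC against any one Byzantine agent by time $14V(0)/\alpha$. The conditions also hold when there is no fault.

**Toroidal grids.** An $\ell\times\ell$ torus with $\ell\ge4$ is not 2-robust. It satisfies $\delta(S)\ge2\sqrt{|S|}$ for $|S|\le n/2$ [21]. For $q$ misbehaving agents, take $L=4q$ and $k=64q^2$, so that $\lambda_k>4L$. If $n\ge7k$, then (6) holds, and all but at most $64q^2$ agents achieve FTRC.

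**Sharpness of Theorem 3 for $k=0$.** Join two large cliques of equal size by $3L$ disjoint links, and corrupt $L$ of these links. Condition (C1) for $S=\mathcal V$ requires $\varphi\ge2L/n$. Each clique has $\mu=2L/n$, so (C2) then fails. Thus $\lambda_0>3L$ cannot be weakened to $\lambda_0\ge3L$, whatever the friction.

**Complete graphs.** With $F\ge1$ misbehaving agents, $\mu(S)=n-2F-|S|$. A friction satisfying (C1) and (C2) exists exactly when $n\ge5F+1$. The robustness hypothesis of [10] already holds at $n=4F+1$, so neither condition implies the other.

## V. Conclusion

On undirected graphs, sliding modes let memoryless agents combine evidence across an entire cut, and dry friction keeps the adversary from moving the resulting cluster. Together they give exact finite-time resilient consensus under necessary and sufficient cut conditions. Against corrupted links, these conditions are within a factor $3/2$ of what any deterministic algorithm needs to protect every agent. Directed graphs, and optimal resilience to misbehaving agents on arbitrary graphs, are not covered here.

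## VI. Appendix

For disjoint $S,S'\subseteq\mathcal N$, let $e(S,S')$ count the intact links between them. Put $\Psi(S)=a(S)-c(S)$, so that $\Psi(\emptyset)=0$. For disjoint $S,D\subseteq\mathcal N$, counting links gives

$$\Psi(S\cup D)-\Psi(D)=a(S)+e(S,D)-e\big(S,\mathcal N\setminus(S\cup D)\big).\tag{7}$$

All speeds in (2) and (3) are at most $\alpha\Delta$.

We repeatedly use the following fact. If $z_i$ are finitely many Lipschitz functions and $z=\max_iz_i$, then for almost every $t$,

$$\dot z(t)=\dot z_i(t)\quad\text{for every $i$ with }z_i(t)=z(t).\tag{8}$$

Indeed, all these functions are differentiable almost everywhere, and the nonnegative function $z-z_i$ has a minimum wherever it vanishes.

### A. Proof of Theorem 1

*Uniqueness.* Let $x,x'$ be solutions with the same data. Put $z=\max_i(x_i-x'_i)$. Consider a time at which $z>0$ and (2) and (8) hold, and let $Q$ be the set of maximizers.

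Take $i\in Q$. On each corrupted input of $i$, and on each intact link from $i$ to $\mathcal N\setminus Q$, the argument of $\operatorname{Sign}$ is strictly smaller for $x$ than for $x'$. Hence $\sigma_{ij}\le\sigma'_{ij}$ on these inputs. Intact links inside $Q$ cancel, so $\sum_Qf_i\le\sum_Qf'_i$.

Some $i\in Q$ therefore has $f_i\le f_i'$, and (8) gives $\dot z\le0$. Since $z(0)=0$, we get $z\le0$ for all time. Exchanging the two solutions gives $x=x'$.

*Existence.* The right side of (3) is bounded, Lipschitz in the state and measurable in time. So (3) has a unique global solution. Let $\sigma^\varepsilon_{ij}$ be its saturation terms and $f_i^\varepsilon$ their sums.

Fix an interval $[0,t_1]$. Every sequence $\varepsilon\to0$ has a subsequence along which

- $x^\varepsilon\to x$ uniformly,
- $\dot x^\varepsilon\rightharpoonup\dot x$ weakly in $L^2$, and
- $\sigma^\varepsilon\rightharpoonup\sigma$ and $f^\varepsilon\rightharpoonup f$ weakly in $L^2$.

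The limit $\sigma$ takes values in $[-1,1]$ and is antisymmetric on intact links. Wherever the limiting difference $r=x^i_j-x_i$ is nonzero, $\sigma^\varepsilon_{ij}\to\operatorname{sign}r$ pointwise. Hence $\sigma_{ij}\in\operatorname{Sign}(r)$ almost everywhere.

It remains to pass to the limit in the dead zone, for which we use Minty's monotonicity method. We claim that

$$\int_0^{t_1}f^\varepsilon\cdot(\dot x^\varepsilon-\dot x)\,dt\to0.\tag{9}$$

The integrand is a sum of terms $-\sigma^\varepsilon_{ij}\dot w^\varepsilon$, one for each intact link and one for each corrupted input. Here

$$w^\varepsilon=\begin{cases}(x_j^\varepsilon-x_j)-(x_i^\varepsilon-x_i)&\text{for an intact link,}\\ -(x_i^\varepsilon-x_i)&\text{for a corrupted input.}\end{cases}$$

In both cases $\sigma^\varepsilon_{ij}=\operatorname{sat}((r+w^\varepsilon)/\varepsilon)$. The functions $w^\varepsilon$ are uniformly Lipschitz and tend uniformly to zero.

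On the set $\{r\ne0\}$, $\sigma_{ij}^\varepsilon$ converges strongly in $L^2$ and $\dot w^\varepsilon\rightharpoonup0$. So the integral over this set tends to zero.

On the measurable set $\{r=0\}$, we have almost everywhere

$$\sigma^\varepsilon_{ij}\dot w^\varepsilon=\frac d{dt}H_\varepsilon(w^\varepsilon),\qquad H_\varepsilon(w)=\int_0^w\operatorname{sat}(s/\varepsilon)\,ds.$$

The functions $H_\varepsilon(w^\varepsilon)$ are uniformly Lipschitz on $[0,t_1]$ and tend uniformly to zero. Their derivatives therefore tend weakly to zero. Testing against the indicator of $\{r=0\}$ completes the proof of (9).

Now put $v_i=\alpha\operatorname{dz}(f_i)$. Since $\operatorname{dz}$ is nondecreasing and 1-Lipschitz,

$$\begin{aligned}\frac1\alpha\int|\dot x^\varepsilon-v|^2&\le\int(\dot x^\varepsilon-v)\cdot(f^\varepsilon-f)\\&=\int(\dot x^\varepsilon-\dot x)\cdot f^\varepsilon-\int(\dot x^\varepsilon-\dot x)\cdot f+\int(\dot x-v)\cdot(f^\varepsilon-f).\end{aligned}$$

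The first term tends to zero by (9), and the other two by weak convergence. Thus $\dot x=v$, and $x$ solves (2) on $[0,t_1]$. By uniqueness, the whole family $x^\varepsilon$ converges, and the limits for different $t_1$ form one global solution. ∎

### B. Proof of Lemma 1

By (8), for almost every $t$ the numbers $\alpha\operatorname{dz}(f_i)$, $i\in Q$, all equal the derivative of the maximum. The average of these forces lies between the smallest and the largest of them. Since $\operatorname{dz}$ is nondecreasing, it takes the same value at the average. The minimum is treated in the same way. ∎

### C. Proof of Theorem 2

*Sufficiency.* Let $M$ and $m$ be the largest and smallest normal states, attained on the sets $Q$ and $Q'$. Each intact link leaving $Q$ contributes $-1$ to $\sum_Qf_i$, and each corrupted input contributes at most $1$. Lemma 1 and the symmetric argument give, almost everywhere,

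$$\dot M\le-\alpha\operatorname{dz}(\mu(Q)),\qquad \dot m\ge\alpha\operatorname{dz}(\mu(Q')).$$

By (C1), both dead-zone values are nonnegative. Hence $M$ is nonincreasing and $m$ is nondecreasing.

While $M>m$, the sets $Q$ and $Q'$ are disjoint, so one of the two values is at least $\gamma$. Thus $\dot V\le-\alpha\gamma$ almost everywhere until $V=0$. From then on, monotonicity keeps $M=m$ constant.

*Necessity.* Given a nonempty $S_0\subseteq\mathcal N$, choose a nonempty $S\subseteq S_0$ that minimizes $\mu$. Send the signal $M(0)+1+\alpha\Delta t$, which exceeds every normal state, on all corrupted inputs of $S$.

Let $Q$ be the set attaining $\min_Sx_i$. Intact links from $Q$ to $S\setminus Q$ contribute $+1$ to the force on $Q$, and those leaving $S$ contribute at least $-1$. By (7) and the choice of $S$,

$$\sum_{i\in Q}f_i\ge\Psi(S)-\Psi(S\setminus Q)\ge-\mu(S)|Q|\ge-\mu(S_0)|Q|.$$

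Lemma 1 then gives

$$\frac d{dt}\min_{i\in S}x_i\ge-\alpha\operatorname{dz}(\mu(S_0))\quad\text{almost everywhere}.\tag{10}$$

If $S_0$ violates (C1), the right side of (10) is a positive constant. The agents in $S$ then leave the initial range.

If (C2) fails, there are disjoint nonempty $S_0,S_0'$ with $\mu(S_0),\mu(S_0')\le\varphi$. Choose $S\subseteq S_0$ and $S'\subseteq S_0'$ as above. Start $S$ at $1$ and all other normal agents at $0$. Send the high signal to $S$, and send $-1-\alpha\Delta t$ to $S'$. By (10) and its mirror image, $\min_Sx_i\ge1$ and $\max_{S'}x_i\le0$ for all time. ∎

### D. Proof of Lemma 2

Here $\mathcal N=\mathcal V$. Corrupting one link raises $\Psi(W)$ by at most two, so

$$\Psi(W)\le2L-\delta(W)\quad\text{for all }W.\tag{11}$$

Choose $D$ to maximize $\Psi(D)+\theta|D|$ among sets with $|D|\le k$. Comparison with the empty set gives $\Psi(D)+\theta|D|\ge0$. Put $P=\mathcal V\setminus D$.

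Now regard the agents in $D$ as misbehaving. The restriction of the solution to $P$ solves (2) for this new attack. Let $\mu'$ be the function $\mu$ for the new attack. For nonempty $S\subseteq P$ and $W=S\cup D$, identity (7) reads

$$-|S|\,\mu'(S)=\Psi(W)-\Psi(D).$$

Suppose first that $|W|\le(n+k)/2$. Then

$$\Psi(W)+\theta|W|\le\Psi(D)+\theta|D|.$$

For $|W|\le k$, this follows from the choice of $D$. For $|W|>k$, the left side is nonpositive by (4) and (11). In both cases $\mu'(S)\ge\theta$.

Suppose next that $|W|>(n+k)/2$. Then (11) and (5) give

$$-|S|\,\mu'(S)\le2L-\delta(W)+\theta k\le\varphi(|W|-k)\le\varphi|S|.$$

Together these two cases prove (C1).

Of two disjoint subsets of $P$, the smaller one has $|W|\le(n+|D|)/2\le(n+k)/2$. So (C2) holds with $\gamma\ge\theta-\varphi$, and Theorem 2 applies.

Finally, $k+1\le(n+k)/2$, so each singleton in $P$ has $\mu'\ge\theta>0$. Every agent of $P$ therefore has an intact link. ∎

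### E. Proof of Theorem 3

Let $\lambda$ be the least integer exceeding the right side of (6), so that $\lambda\le\lambda_k$. Set

$$\theta=\frac{2(\lambda-2L)}{n+k},\qquad \varphi=\frac{2L+\theta k}{n-2k}.$$

The inequality $\varphi<\theta$ is equivalent to $2L<\theta(n-3k)$. This in turn is equivalent to $\lambda>L(3n-5k)/(n-3k)$, which holds by the choice of $\lambda$.

For $k<|W|<n-k$ we have

$$\delta(W)\ge\lambda=2L+\theta\,\frac{n+k}2.$$

Since $(n+k)/2<n-k$, this proves (4). It also proves (5) for $|W|<n-k$. For $|W|\ge n-k$, condition (5) follows from $\varphi(n-2k)=2L+\theta k$. Lemma 2 now applies.

When $k=0$, the friction is $2L/n$ for every choice of $\lambda$. We may then take $\lambda=\lambda_0$, which gives $\theta-\varphi=2(\lambda_0-3L)/n$. ∎

### F. Proof of Theorem 4

We first show that $\lambda_{2k}>2L^*$, using the covering argument of [6]. Suppose instead that $2k<|W|<n-2k$ and $\delta(W)\le2L^*$. Split the links leaving $W$ into sets $B_1$ and $B_2$, each of size at most $L^*$.

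Create copies $i^0,i^1$ of every agent, with initial states $0$ and $1$. For a link $\{i,j\}\notin B_1$, wire $i^0$ to $j^0$ and $i^1$ to $j^1$. For a link in $B_1$, wire $i^0$ to $j^1$ and $i^1$ to $j^0$. Take an execution of this double cover.

The copies $i^0$ form an execution on $\mathcal G$ in which all initial states are $0$ and $B_1$ is corrupted. So all but at most $k$ of them converge to $0$. Likewise, all but at most $k$ of the copies $i^1$ converge to $1$.

Now keep $i^0$ for $i\in W$ and $i^1$ for $i\notin W$. This is an execution in which only $B_2$ is corrupted. In it, more than $k$ agents converge to $0$ and more than $k$ converge to $1$. No $n-k$ agents have a common limit, which is a contradiction.

For $L$ as in the theorem, we conclude that

$$\frac{3n-10k}{n-6k}\,L\le2L^*<\lambda_{2k}.$$

This is (6) with $2k$ in place of $k$, so Theorem 3 applies. ∎

### G. Proof of Corollary 1

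Take $\theta=h/4$ and $k=\lfloor8L/h\rfloor\le n/12$.

If $k<|W|\le(n+k)/2$, then $|W|>8L/h$ and $n-|W|\ge|W|/2$. Hence $\delta(W)\ge h|W|/2\ge2L+\theta|W|$, which is (4).

If $|W|>(n+k)/2$, then $|W|-k\ge n/3$. Hence $\varphi(|W|-k)\ge hn/24\ge4L\ge2L+\theta k$, which gives (5).

Lemma 2 now applies. For misbehaving agents, take $L=\Delta q$. ∎

### H. Proof of Theorem 5

Since $\mathcal B=\emptyset$, we have $|S|\mu(S)=\delta(S)-2a(S)$. It suffices to prove that

$$\mu(S)\ge h/2\ \text{ whenever }|S|\le n/2,\qquad\text{and}\qquad a(\mathcal N)\le hn/8.\tag{12}$$

These bounds give (C1) for small and large sets, respectively. The first also gives $\gamma\ge h/4$, because one of two disjoint sets has size at most $n/2$.

*(a)* Put $d=2F+1$ and $s=|S|$. Apply Proposition 2 with $K=\lceil4Fd/h\rceil+F$. There are three cases.

- If $s=1$, then $\mu(S)\ge d-2F=1$.
- If $2\le s\le4Fd/h$, then $S\cup\mathcal A$ spans at most $s+F$ edges. Hence $s\mu(S)\ge ds-2(s+F)=(2F-1)s-2F\ge s$, where we used $F\ge2$.
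- If $4Fd/h<s\le n/2$, then $s\mu(S)\ge hs-2Fd\ge hs/2$.

Also $a(\mathcal N)\le Fd\le hn/8$ for large $n$. This proves (12).

*(b)* For $|S|\le\beta n$, locality gives $a(S)\le F|S|$, so $\mu(S)\ge\frac12\ge h/2$. For $\beta n<|S|\le n/2$, we have $2a(S)\le2\Delta|\mathcal A|\le h|S|/2$, so again $\mu(S)\ge h/2$. Finally, $a(\mathcal N)\le h\beta n/4\le hn/8$.

*The examples for (b).* Random regular graphs with $d\ge2F+3$ satisfy the hypotheses by Proposition 2.

Join two copies of such a graph, each on $n_0$ vertices, by a perfect matching. The small-set hypothesis persists with $\beta/2$ in place of $\beta$. For expansion, let $S$ have $s_1\ge s_2$ vertices in the two copies, with $s_1+s_2\le n_0$.

- If $s_1\le n_0/2$, then $\delta(S)\ge h|S|$.
- Otherwise, $\delta(S)\ge(s_1-s_2)+hs_2\ge hs_1\ge h|S|/2$.

The joined graph therefore has expansion $h/2$. ∎

### I. Proof of Theorem 6

We write $x$ for the solution of (3). The following barrier lemma takes the place of Lemma 1.

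**Lemma 3.** Let $U\subseteq\mathcal N$ be nonempty, and suppose $\Psi(S)\le\rho|S|$ for all $S\subseteq U$. Put $b(t)=b_0+\alpha\operatorname{dz}(\rho)(t-t_0)$. Assume that

- $x_i(t_0)\le b_0$ for $i\in U$, and
- $x_j\le b-\varepsilon$ on $[t_0,t_1]$ for $j\in\mathcal N\setminus U$.

Then $x_i\le b+n\varepsilon$ on $[t_0,t_1]$ for all $i\in U$.

*Proof.* Put $p_i=a(\{i\})-e(\{i\},\mathcal N\setminus U)$. On $[0,\infty)^U$, consider

$$J(y)=\sum_{\{i,j\}}H_1(y_j-y_i)+\sum_{i\in U}(\rho-p_i)y_i.$$

The first sum is over intact links inside $U$, and $H_1$ is defined in Appendix A.

Suppose the sorted list consisting of $0$ and the values $y_i$ has a gap longer than one. Let $S$ be the set of agents above the gap, and lower their values together until the gap equals one. During this motion, $J$ changes at the rate

$$-e(S,U\setminus S)-\rho|S|+\sum_{i\in S}p_i=\Psi(S)-\rho|S|\le0.$$

After finitely many such steps, $y\in[0,n]^U$. So $J$ has a global minimizer $y$ in this box. The conditions $\partial J/\partial y_i\ge0$ at the minimizer read

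$$\sum_j\operatorname{sat}(y_j-y_i)+p_i\le\rho\qquad(i\in U),\tag{13}$$

where $j$ runs over the intact neighbors of $i$ in $U$.

Let $z=\max_{i\in U}(x_i-b-\varepsilon y_i)$, so that $z(t_0)\le0$. Suppose $z>0$, and let $i$ attain the maximum. Then $x_j-x_i\le\varepsilon(y_j-y_i)$ for $j\in U$, and $x_j-x_i\le-\varepsilon$ for $j\in\mathcal N\setminus U$. By (13), the force on $i$ is at most $\rho$.

By (8), $\dot z\le0$ almost everywhere on $\{z>0\}$. Hence $z\le0$ throughout $[t_0,t_1]$. ∎

We now prove the theorem. By (C1), Lemma 3 applies with $U=\mathcal N$ and $\rho=\varphi$, starting at any time. Together with its mirror image, it shows that the normal states never move more than $n\varepsilon$ outside their range at any earlier time. This proves the first assertion.

For the second, note that $\gamma\le\Delta$, and put $\tau=4n\varepsilon/(\alpha\gamma)$. Suppose that at time $t_0$ the normal range is $[m,M]$, with $M-m\ge18n\varepsilon\Delta/\gamma$.

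Split $\mathcal N$ at the midpoint of this range. By the definition of $\gamma$, one of the two parts, $U$, has $\mu\ge\varphi+\gamma$ on all its nonempty subsets. By symmetry, assume that $U$ is the upper part.

During $[t_0,t_0+\tau]$, the states in the lower part are at most

$$\frac{M+m}2+\alpha\Delta\tau\le M-\frac{5n\varepsilon\Delta}\gamma\le M-\alpha\gamma\tau-\varepsilon.$$

Lemma 3 therefore applies with $b_0=M$ and $\rho=-(\varphi+\gamma)$. At time $t_0+\tau$, every normal state is at most $M-3n\varepsilon$. By the first assertion, every normal state is also at least $m-n\varepsilon$. So $V$ has decreased by at least $2n\varepsilon=\alpha\gamma\tau/2$.

Repeating this step, $V$ falls below $18n\varepsilon\Delta/\gamma$ at some time no later than $2V(0)/(\alpha\gamma)$. Afterwards it can exceed that level by at most $2n\varepsilon$, which gives the stated bound. ∎
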